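\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rsg}{R^{\mathrm{sg}}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{On the necessity of robust width under Gaussian noise:\\
a sixth-root law for nonconvex models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cahill and Mixon, and then Zhang, showed that the robust width property characterizes recovery by convex programs under worst-case noise. We ask whether it remains necessary when the noise is Gaussian, the estimator is arbitrary and the signal model is not convex. We prove that if some estimator recovers every $k$-sparse vector in $\R^N$ to accuracy $r$ with probability $3/4$, then the design has a robust width property with radius $O((k\log(eN/k))^{1/6}r)$, provided that residuals are measured in a suitable seminorm. Nothing is assumed about the design, and a corresponding bound holds for every symmetric star-shaped signal set. The exponent $1/6$ is optimal for sparse vectors. Thus, up to a logarithm and a doubling of the sparsity, $k^{1/6}$ is the worst-case price of replacing Gaussian noise by an unknown subgaussian noise vector in sparse regression. The seminorm is obtained nonconstructively, and we make no claim of computational efficiency.
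\end{abstract}

\begin{keyword}
robust width property; sparse regression; Lasso model; Dantzig selector model; minimax risk
\end{keyword}
\end{frontmatter}

\section{Introduction}

A recovery condition is most informative when it is also necessary. Cahill and Mixon \cite{CM} found such a condition for constrained norm minimization, the robust width property. Zhang \cite{Z} showed that it also governs the Lasso and the Dantzig selector \cite{CT}. Two restrictions separate Zhang's result from the statistical problem for which these models were invented. Necessity is proved by choosing noise that cancels the measurements, an argument that is not available for random noise. Also, the treatment of the Lasso needs a convex penalty, which rules out $\|x\|_p^p$ with $p<1$ \cite[Remark 1]{Z} and the sparsity $\|x\|_0$ itself.

We remove both restrictions. Suppose that some estimator, of whatever form, recovers sparse vectors from measurements with Gaussian noise. Must the design have a robust width property, so that a Lasso or Dantzig type model does nearly as well? Let $\Sigma_k$ be the set of $k$-sparse vectors in $\R^N$. Write $R$ for the minimax error under Gaussian noise, $\Rsg$ for the minimax error under an unknown subgaussian noise vector, and $W$ for the best robust width radius over all normalized seminorms on the residual. Precise definitions follow below. We prove that, for every design,
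\begin{equation}\label{intro}
R(\Sigma_k)\le \Rsg(\Sigma_k)\le C\,W(\Sigma_{2k}),\qquad
W(\Sigma_k)\le C\big(k\log(eN/k)\big)^{1/6}R(\Sigma_k).
\end{equation}
For each fixed $L$ and infinitely many $k$, we also construct designs with $N=O(k^{4/3})$ unit columns for which both $W(\Sigma_k)$ and $\Rsg(\Sigma_k)$ are at least $c_Lk^{1/6}R(\Sigma_{Lk})$. Hence the exponent is exact, even if the sparsity may change by a constant factor.

The comparison of random noise with bounded noise goes back to Donoho \cite{D}, who proved that the two are equivalent up to constants for a linear functional over a convex set. The closest work on general designs is that of Juditsky and Nemirovski \cite{JN1}. Their polyhedral estimates fit the data in a seminorm adapted to the design, and are nearly minimax for certain convex sets and losses. They study such estimates for sparse signals in \cite{JN2}. We take the idea of optimizing the seminorm from them. For direct observations, convex constraints and Euclidean loss, the minimax rate is given by local entropy \cite{N}. Without convexity, two-point moduli of continuity can fail to give the rate even for a linear functional \cite{CL}. The ordinary Lasso can lose a polynomial factor on badly conditioned designs \cite{PM}. We know of no earlier sharp comparison like \eqref{intro} for nonconvex models and arbitrary designs.

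A two-point argument gives \eqref{intro} with exponent $1/2$. The second moment method of signal detection \cite{IS}, combined with Lemma \ref{dual} below, gives $1/4$. Beyond that point the presence of the signal may be detectable. Our main technical result, Lemma \ref{sign}, shows that its \emph{sign} stays hidden for longer.

We use the following notation. The space $\cH$ is a finite-dimensional real Hilbert space, $\Phi:\cH\to\R^M$ is linear, and the data are $y=\Phi x^\natural+\omega$. The noise level is absorbed into $\Phi$. Errors are measured in a fixed seminorm $\|\cdot\|$ on $\cH$, for example the Euclidean norm. The letter $g$ denotes a standard Gaussian vector independent of everything else, and $C$ denotes absolute constants. We write $\cL$, $\TV$, $\KL$, $\Ent$ and $I(\cdot\,;\cdot)$ for law, total variation, relative entropy, Shannon entropy and mutual information. Logarithms are natural.

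\section{Robust width}

A set $K\subseteq\cH$ is \emph{balanced} if $\tau K\subseteq K$ whenever $|\tau|\le1$. A seminorm $q$ on $\R^M$ is \emph{admissible} if $\E q(g)\le 1$.

\begin{definition}
The operator $\Phi$ has the $r$-robust width property over a balanced set $K$, with respect to $q$, if
\[
\|x\|\le r\quad\text{for every }x\in K\text{ with }q(\Phi x)\le 1.
\]
We write $W(K)$ for the infimum of all $r$ for which this holds with some admissible $q$.
\end{definition}

Suppose that $K$ is the unit ball of a norm, the loss is Euclidean and $q=\|\cdot\|_2/\sqrt M$. Then the definition is the $(\rho,\alpha)$-robust width property of \cite{CM} with $\rho=r$ and $\alpha=\sqrt M/r$. The classical Dantzig selector measures residuals by a multiple of $q(u)=\|\Phi^Tu\|_\infty$.

\begin{definition}
An estimator is a Borel map $\Delta:\R^M\to\cH$. We write $R(K)$ for the infimum of all $r$ for which some estimator satisfies
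\[
\PP\{\|\Delta(\Phi x+\omega)-x\|\le r\}\ge 3/4\quad\text{for every }x\in K,
\]
where $\omega=g$. The quantity $\Rsg(K)$ is defined in the same way, except that one estimator must work for every subgaussian $\omega$. Here subgaussian means that $\E e^{\langle t,\omega\rangle}\le e^{\|t\|_2^2/2}$ for all $t\in\R^M$.
\end{definition}

The coordinates of a subgaussian vector need not be independent. Talagrand's comparison theorem \cite[Section 8.6]{V} gives an absolute constant $C_T\ge1$ such that
\begin{equation}\label{tal}
\E q(\omega)\le C_T\quad\text{for every admissible $q$ and every subgaussian $\omega$.}
\end{equation}

The dimension that enters our bounds is
\[
d(K)=\max\{1,w^2\},\qquad
w=\E\sup_{x\in K,\ \Phi x\ne0}\frac{\langle g,\Phi x\rangle}{\|\Phi x\|_2},
\]
where an empty supremum is $0$. Always $d(K)\le M$. For $1\le k\le N$, the set $\Phi\Sigma_k$ is a union of $\binom Nk$ subspaces of dimension at most $k$. Gaussian concentration gives $w\le\sqrt k+(2\log\binom Nk)^{1/2}$, so for every design
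\begin{equation}\label{dsparse}
d(\Sigma_k)\le 6k\log(eN/k).
\end{equation}

\section{Main results}

We begin with the penalties that we allow.

\begin{definition}
A penalty is a subadditive function $\|\cdot\|_\sharp:\cH\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $\|\tau x\|_\sharp\le\|x\|_\sharp$ for $|\tau|\le1$. We put $K_s=\{x:\|x\|_\sharp\le s\}$.
\end{definition}

Norms, $\|x\|_p^p$ for $0<p<1$, sparsity and matrix rank are penalties. The associated Lasso and Dantzig selector models are
\begin{gather}
\min\ \tfrac12\,q(\Phi x-y)^2+\lambda\|x\|_\sharp, \tag{$P_\lambda$}\label{lasso}\\
\min\ \|x\|_\sharp\quad\text{subject to}\quad q(\Phi x-y)\le\eta. \tag{$D_\eta$}\label{dant}
\end{gather}

Three lemmas are needed. The first turns a failure of robust width into a prior whose measurements look subgaussian. It adapts the duality of Dadush, Garg, Lovett and Nikolov \cite[Theorem 2]{DGLN}, and the proof follows their minimax argument.

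\begin{lemma}\label{dual}
Let $K$ be balanced, $d=d(K)$ and $0\le r<W(K)$. There is a random vector $X$, taking finitely many values in $K$, such that $\|X\|>r/9$, $\|\Phi X\|_2^2\le d$, and
\[
\E e^{\langle t,\Phi X\rangle}\le 8e^{\|t\|_2^2/2}\quad\text{for all }t\in\R^M.
\]
\end{lemma}

\begin{proof}
The seminorm
\[
q_0(u)=d^{-1/2}\sup\{|\langle u,\Phi x\rangle|/\|\Phi x\|_2: x\in K,\ \Phi x\neq0\}
\]
is admissible, and $q_0(\Phi x)=\|\Phi x\|_2/\sqrt d$ on $K$. Put
\[
S=\{x\in K:\|x\|>r,\ \|\Phi x\|_2\le2\sqrt d\}.
\]
If $q$ is admissible, so is $(q+q_0)/2$. Since $r<W(K)$, some $x\in S$ has $q(\Phi x)\le2$. Choose a finite $T\subseteq S$ such that $\Phi T$ is a Euclidean $1/2$-net of $\Phi S$. By Jensen's inequality, every admissible $q$ satisfies $q(u)\le\sqrt{\pi/2}\,\|u\|_2$. Therefore
\begin{equation}\label{hit}
\min_{x\in T}q(\Phi x)\le3\quad\text{for every admissible }q.
\end{equation}

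Let $F$ be a finite convex combination of the functions $u\mapsto e^{-\|t\|_2^2/2}\cosh\langle t,u\rangle$. It is even and convex, and $\E F(g)=1$. The set $\{F\le4\}$ thus has Gaussian measure at least $3/4$. It contains the unit ball, since otherwise it would lie in a symmetric slab of half-width $1$, whose measure is below $0.7$. Its gauge $q_F$ is therefore $1$-Lipschitz, and $\Var q_F(g)\le1$. As $\PP\{q_F(g)\le1\}\ge3/4$, we get $\E q_F(g)\le1+2/\sqrt3<3$. Applying \eqref{hit} to $q_F/3$ gives $\min_{x\in T}F(\Phi x/9)\le4$.

By the minimax theorem, for each finite set of vectors $t$ there is a law for $X$ on $T/9$ with $\E\cosh\langle t,\Phi X\rangle\le4e^{\|t\|_2^2/2}$ on that set. By compactness, one law works for all $t$. Finally, $e^a\le2\cosh a$.
\end{proof}

The second lemma splits any law into pieces that are Gaussian to third order after smoothing. The convex envelope in its proof comes from \cite{WW}, and the link with maximal correlation from \cite{AGKN}. The repeated use of a Poincar\'e inequality in Gaussian approximation is as in \cite{CFP,F}.

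\begin{lemma}\label{split}
Let $U$ take finitely many values in $\R^M$, and put $D=\E\|U\|_2^2$. There is a finitely valued random variable $H$, coupled with $U$, such that $I(U;H)\le D/64$ and the following holds. If $m_H$ and $S_H$ are the conditional mean and covariance of $U$, then $S_H\preceq64\,\mathrm{Id}$ and, for $v\ge128$,
\[
\TV\big(\cL(U+\sqrt v\,g\mid H),\ \cN(m_H,S_H+v\,\mathrm{Id})\big)\le C\sqrt{\tr S_H/v^3}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1:} Choose the decomposition. Put $O=U+8g$. For a law $\nu$ on the support of $U$, let $\Psi(\nu)=I_\nu(U;O)-\frac12\Ent(\nu)$. This function is continuous, so the convex hull of its graph is compact. Hence there is a finite decomposition $\cL(U)=\sum_j\pi_j\nu_j$, with all $\pi_j>0$, that minimizes $\sum_j\pi_j\Psi(\nu_j)$. Let $H$ be the index $j$. Comparison with the trivial decomposition gives
\[
\tfrac12I(U;H)\le I(U;O)-I(U;O\mid H)\le I(U;O)\le D/128.
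\]

\textbf{Step 2:} Derive a Poincar\'e inequality. For the rest of the proof we condition on $H=j$, and write $m$ and $S$ for the mean and covariance. Let $\E\psi(U)=0$. Splitting $\nu_j$ equally into $(1\pm\epsilon\psi)\nu_j$ changes the objective by
\[
\frac{\pi_j\epsilon^2}{2}\Big(\tfrac12\E\psi(U)^2-\E\big(\E[\psi(U)\mid O]\big)^2\Big)+O(\epsilon^4).
\]
This change is nonnegative. So conditional expectation given $O$ has norm at most $2^{-1/2}$ on centered functions of $U$, and its adjoint has the same norm. That is,
\[
\Var\E[F(O)\mid U]\le\tfrac12\Var F(O).
\]
The law of total variance and the Gaussian Poincar\'e inequality now give
\begin{equation}\label{poin}
\Var F(O)\le2\,\E\Var(F(O)\mid U)\le128\,\E\|\nabla F(O)\|_2^2.
\end{equation}
Taking $F$ linear shows that $S\preceq64\,\mathrm{Id}$.

\textbf{Step 3:} Interpolate. Let $\phi$ be measurable with $|\phi|\le1$, and put $f(x)=\E\phi(x+\sqrt{v-64}\,g)$. Bessel's inequality for the Hermite polynomials of degree three bounds the Hilbert--Schmidt norm of the third derivative:
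\[
\sup_x\|\nabla^3f(x)\|_{HS}\le\sqrt6\,(v-64)^{-3/2}\le Cv^{-3/2}.
\]
Put $\xi=U-m$ and $O_1=\xi+8g$. Let $O_0\sim\cN(0,S+64\,\mathrm{Id})$ be independent of these, and set $O_u=\sqrt u\,O_1+\sqrt{1-u}\,O_0$. For $0<u<1$, define
\[
F_u(x)=\E\nabla f(\sqrt u\,x+\sqrt{1-u}\,O_0),\qquad G_u=\E\nabla F_u(O_1).
\]
Gaussian integration by parts in $g$ and in $O_0$ yields
\[
2\sqrt u\,\frac{d}{du}\E f(O_u)
=\E\langle\xi,F_u(O_1)\rangle-\tr(SG_u)
=\E\langle\xi,F_u(O_1)-G_uO_1\rangle.
\]
Apply \eqref{poin} to the coordinates of $F_u(x)-G_ux$, and then to their first derivatives, which have mean zero. The total variance of $F_u(O_1)-G_uO_1$ is at most
\[
128^2\,\E\|\nabla^2F_u(O_1)\|_{HS}^2\le Cu^2v^{-3}.
\]
Since $\E\xi=0$, the Cauchy--Schwarz inequality and integration in $u$ give $|\E f(O_1)-\E f(O_0)|\le C\sqrt{\tr S/v^3}$. Taking the supremum over $\phi$ finishes the proof.
\end{proof}

For a finitely supported law $\mu$ on $\R^M$ and $U\sim\mu$, define
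\begin{gather*}
D(\mu)=\E\|U\|_2^2,\qquad
h(\mu)=\sup_H\Big\{\tfrac12\E\big\|\E[U\mid H]\big\|_2^2-I(U;H)\Big\},\\
\delta(\mu,v)=\TV\big(\cL(U+\sqrt v\,g),\ \cL(-U+\sqrt v\,g)\big).
\end{gather*}
The supremum is over finitely valued $H$ coupled with $U$. The number $h(\mu)\ge0$ measures the failure of subgaussianity. It has three properties.
\begin{enumerate}
\item[(h1)] If $\E e^{\langle t,U\rangle}\le e^{a+\|t\|_2^2/2}$ for all $t$, then $h(\mu)\le a$. Indeed, the variational formula for relative entropy gives $\frac12\|\E_\nu U\|_2^2\le a+\KL(\nu\,\|\,\mu)$ for every $\nu$.

\item[(h2)] If $m=\E[U\mid H]$ with $H$ finitely valued, then $h(\cL(m))\le h(\mu)$. To see this, extend any coupling of $m$ with a variable $A$ to a Markov chain $U\to m\to A$. Then $\E[U\mid A]=\E[m\mid A]$ and $I(U;A)\le I(m;A)$.

\item[(h3)] For any random vector $A$, we have $\E h(\cL(U\mid A))\le h(\mu)+I(U;A)$. This is Jensen's inequality, because $h+\Ent$ is the concave envelope of $\nu\mapsto\frac12\|\E_\nu U\|_2^2+\Ent(\nu)$ on the simplex of laws on the support of $\mu$.
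\end{enumerate}

\begin{lemma}\label{sign}
For every finitely supported law $\mu$ and every $v\ge2^{15}$,
\[
\delta(\mu,v)\le C\left(\frac{h(\mu)}{v}+\frac{D(\mu)}{v^3}\right)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $h=h(\mu)$ and $D=D(\mu)$.

\textbf{Step 1:} Spend part of the noise to reduce $D$. Let $v'\ge128$ and $v''>0$. Take $H$ from Lemma \ref{split}. Given $H$, draw $A\sim\cN(0,S_H+v'\,\mathrm{Id})$. By that lemma, the laws of
\[
U+\sqrt{v'+v''}\,g\qquad\text{and}\qquad A+m_H+\sqrt{v''}\,g
\]
are within $C\sqrt{D/v'^3}$ in total variation. Since $(H,-A)$ has the same law as $(H,A)$, the same holds with $-U$ and $-m_H$ in place of $U$ and $m_H$. Conditioning on $A$ gives
\begin{equation}\label{step}
\delta(\mu,v'+v'')\le C\sqrt{D/v'^3}+\E\,\delta(\mu_A,v''),\qquad \mu_A=\cL(m_H\mid A).
\end{equation}
The vector $A$ depends on $H$ only through its covariance, so it carries little information:
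\[
I(H;A)\le\E\KL\big(\cN(0,S_H+v'\,\mathrm{Id})\,\big\|\,\cN(0,v'\,\mathrm{Id})\big)
\le\frac{\E\tr S_H^2}{4v'^2}\le\frac{16D}{v'^2}.
\]
By (h2), (h3) and the definition of $h$,
\begin{equation}\label{update}
\E h(\mu_A)\le h+\frac{16D}{v'^2},\qquad
\E D(\mu_A)=\E\|m_H\|_2^2\le2h+\frac D{32}.
\end{equation}

\textbf{Step 2:} Iterate. Let $J$ be the least integer with $32^J\ge v^2$, and put $v_j=2^{-j-2}v$ for $0\le j<J$. Then $\sum_jv_j\le v/2$ and $v_j\ge v^{3/5}/4\ge128$. Define $h_0=h$, $D_0=D$, and
\[
h_{j+1}=h_j+16D_j/v_j^2,\qquad D_{j+1}=2h_j+D_j/32.
\]
Apply \eqref{step} with $v'=v_0,\dots,v_{J-1}$ in turn. At the end, use the bound $\delta(\nu,v'')\le\sqrt{D(\nu)/v''}$, which follows by conditioning on the vector with law $\nu$. We obtain
\begin{equation}\label{iter}
\delta(\mu,v)\le C\sum_{j<J}\sqrt{D_j/v_j^3}+\sqrt{2D_J/v}.
\end{equation}
The expectations are handled by backward induction. The part of this bound from stage $j$ onward is a concave nondecreasing function of $(h_j,D_j)$, so Jensen's inequality and \eqref{update} apply at each stage.

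\textbf{Step 3:} Sum the errors. The sequence $h_j$ is nondecreasing, and induction gives $D_j\le32^{-j}D+3h_j$. Hence
\[
h_{j+1}\le(1+48v_j^{-2})h_j+256\cdot8^{-j}D/v^2.
\]
Since $\sum_j48v_j^{-2}\le1$, it follows that $h_J\le C(h+D/v^2)$. Also $D_J\le D/v^2+3h_J$, and
\[
\sum_{j<J}\sqrt{32^{-j}D/v_j^3}\le16\sqrt{D/v^3},\qquad
\sum_{j<J}v_j^{-3/2}\le16v^{-9/10}\le16v^{-1/2}.
\]
Substituting these bounds in \eqref{iter} proves the lemma.
\end{proof}

We can now state the characterization under Gaussian noise.

\begin{theorem}\label{main}
For every linear operator $\Phi$, every loss seminorm and every nonempty balanced set $K$,
\begin{equation}\label{law}
W(K)\le C\,d(K)^{1/6}R(K).
\end{equation}
In particular, for any penalty and any $s,r>0$, consider the following statements.

(a) $\Phi$ has the $r$-robust width property over $K_s$ with respect to some admissible $q$.

(b) Some estimator recovers every $x^\natural\in K_s$ from $\Phi x^\natural+g$ to accuracy $r$ with probability at least $3/4$.

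Then (b) implies (a) with $r$ replaced by $C\,d(K_s)^{1/6}r$. Conversely, assume (a), and let $\eta\ge1$ and $q(\omega)\le\eta$. Then $\|x^*-x^\natural\|\le3\eta r$ in each of these cases:
\begin{itemize}
\item $x^\natural\in K_{s/2}$ and $x^*$ solves \eqref{dant};
\item $x^\natural\in K_{s/3}$ and $x^*$ solves \eqref{lasso} with $\lambda=3\eta^2/(2s)$.
\end{itemize}
The event $q(\omega)\le\eta$ has probability at least $3/4$ if $\omega=g$ and $\eta=4$, or if $\omega$ is subgaussian and $\eta=4C_T$.
\end{theorem}

\begin{proof}
We prove \eqref{law} in three steps. We may assume that $W(K)>0$ and $R(K)<\infty$. Put $d=d(K)$, and fix $0\le r<W(K)$ and $r'>R(K)$.

\textbf{Step 1:} Rescale. Let $v=C_1d^{1/3}$, where the absolute constant $C_1\ge2^{15}$ will be chosen below, and put $\rho=\sqrt v\,r'$. Since $K/\sqrt v\subseteq K$, there is an estimator $\Delta$ such that
\begin{equation}\label{est}
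\PP\{\|\Delta(\Phi x+\sqrt v\,g)-x\|\le\rho\}\ge3/4\quad\text{for all }x\in K.
\end{equation}
Take $X$ from Lemma \ref{dual}, put $U=\Phi X$, and let $(X',U')$ be an independent copy of $(X,U)$.

\textbf{Step 2:} Find a ball of large prior mass. Let $Y_i=U+\sqrt v\,g_i$ for $i=1,2$, with independent noises. Relative entropy is at most the logarithm of the second moment of the likelihood ratio. Therefore
\[
I(Y_1;Y_2)\le\KL\big(\cL(Y_1,Y_2)\,\big\|\,\cN(0,v\,\mathrm{Id})^{\otimes2}\big)
\le\log\E e^{2\langle U,U'\rangle/v}\le\log8+\frac{2d}{v^2}.
\]
Let $\chi_i$ be the indicator of the event $\|\Delta(Y_i)-X\|\le\rho$. Then
\[
I\big((Y_1,\chi_1);(Y_2,\chi_2)\big)\le I(Y_1;Y_2)+2\log2.
\]
Consider the event that $\chi_1=\chi_2=1$ and $\|\Delta(Y_1)-\Delta(Y_2)\|\le2\rho$. By \eqref{est}, it has probability at least $9/16$. Under the product of the laws of the two pairs $(Y_i,\chi_i)$, its probability is at most
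\[
\beta=\PP\{\|X-X'\|\le4\rho\}.
\]
Data processing gives $\frac9{16}\log(1/\beta)-\log2\le5\log2+2d/v^2$, and so
\[
\log(1/\beta)\le8+4d/v^2.
\]
By averaging, some value $x_0$ of $X$ satisfies $\PP\{\|X-x_0\|\le4\rho\}\ge\beta$.

\textbf{Step 3:} Hide the sign. Let $X_0$ have the law of $X$ conditioned on this ball, and put $\mu=\cL(\Phi X_0)$. Then $D(\mu)\le d$. By (h1),
\[
h(\mu)\le\log(8/\beta)\le11+4d/v^2.
\]
Lemma \ref{sign} gives $\delta(\mu,v)\le C(11/v+5d/v^3)^{1/2}$, which is less than $1/2$ once $C_1$ is large enough.

By \eqref{est}, the set $\{y:\|\Delta(y)-x_0\|\le5\rho\}$ has probability at least $3/4$ under the law of $\Phi X_0+\sqrt v\,g$. Likewise, $\{y:\|\Delta(y)+x_0\|\le5\rho\}$ has probability at least $3/4$ under the law of $-\Phi X_0+\sqrt v\,g$. Since $\delta(\mu,v)<1/2$, these sets intersect. Thus
\[
r/9<\|x_0\|\le5\rho=5\sqrt{C_1}\,d^{1/6}r'.
\]
This proves \eqref{law}, and with it the implication from (b) to (a).

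For the converse, put $z=x^*-x^\natural$. In \eqref{dant}, the point $x^\natural$ is feasible, so $z\in K_s$ and $q(\Phi z)\le2\eta$. In \eqref{lasso}, the objective at $x^\natural$ is at most $\eta^2$. Hence $\|x^*\|_\sharp\le2s/3$ and $q(\Phi x^*-y)\le\sqrt2\,\eta$, so $z\in K_s$ and $q(\Phi z)\le3\eta$. In both cases (a) applies to $z/(3\eta)$. The last assertion of the theorem follows from Markov's inequality and \eqref{tal}.
\end{proof}

\begin{corollary}
For every operator, loss seminorm and penalty, and every $s>0$,
\[
R(K_s)\le\Rsg(K_s)\le C\,W(K_{2s})\le C'\,d(K_{2s})^{1/6}R(K_{2s}),
\]
where $C$ and $C'$ are absolute constants. In particular, \eqref{intro} holds.
\end{corollary}

\begin{proof}
Only the middle inequality needs comment. Take $r>W(K_{2s})$ and a corresponding $q$. From a fixed dense sequence in $K_s$, output the first $x$ with $q(\Phi x-y)<5C_T$, or $0$ if there is none. This estimator is Borel. When $q(\omega)\le4C_T$, its error $z$ lies in $K_{2s}$ and satisfies $q(\Phi z)\le9C_T$, so $\|z\|\le9C_Tr$. For \eqref{intro}, use \eqref{dsparse} and \eqref{law}.
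\end{proof}

\begin{remark}
A simple cone explains the exponent. Let $M$ be divisible by $3$, and let $K$ consist of the pairs $(\theta,\theta u)$, where $\theta\in\R$ and $u\in\R^M$ is a concatenation of permutations of $(2,-1,-1)$. We observe $y=\theta u+g$, and the loss is the error in $\theta$. For uniform $u$, the vector $u/3$ is subgaussian by Hoeffding's lemma, so $W(K)\ge1/(3C_T)$. On the other hand, $(2M)^{-1}\sum_i(y_i^3-3y_i)$ has mean $\theta^3$ and variance at most $C(1+\theta^4)/M$. Its cube root shows that $R(K)\le CM^{-1/6}$. So \eqref{law} is sharp up to a constant for general balanced sets.
\end{remark}

For sparse vectors the example has to be more elaborate, because the estimator must handle every support. We also allow the Gaussian problem $L$ times the sparsity, so that the gap cannot be attributed to the difference between $k$ and $2k$.

\begin{theorem}\label{sharp}
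Let the loss be the Euclidean norm, and let $L\ge1$ be an integer. For infinitely many $k$, there are a number $r>0$ and a matrix $\Phi$ with unit columns and $M,N\le CL^2k^{4/3}$ such that
\[
R(\Sigma_{Lk})\le CLk^{-1/6}r,\qquad W(\Sigma_k)>r,\qquad\Rsg(\Sigma_k)\ge r.
\]
Moreover, for every admissible $q$, every $\eta\ge4$ and every penalty, there is an $x^\natural\in\Sigma_k$ at which \eqref{dant} has error greater than $r$ with probability at least $2/3$ under Gaussian noise.
\end{theorem}

\begin{proof}
Let $n\ge32L$ be a power of two, and put
\[
b=n^2,\qquad Q=32L,\qquad k=8n^3,\qquad s=2Lk.
\]
For $m\ge0$, let $b_m=2^{-m}b$, $l_m=2^{7m+1}$ and $n_m=b_ml_m=2b\cdot64^m$. Let $m^*$ be the least $m$ with $n_m\ge4s$. Then $64^{m^*-1}<32Ln\le b$, so $b_m$ is an integer for $m\le m^*$.

\textbf{Step 1:} Construct a constrained model. The coordinates are divided into \emph{groups}, indexed by $(i,j)$ with $1\le i\le n$ and $1\le j\le Q$. For each level $0\le m\le m^*$, a group contains $b_m$ \emph{cells} of $l_m$ coordinates each. It also contains $b$ check coordinates. There is one further coordinate $x_0$. The total number of coordinates is at most $CL^2n^4$.

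Fix a matrix $G$ with $b$ rows and $\sum_mn_m$ columns, all of whose square submatrices are invertible. A Cauchy matrix will do. Let $V$ be the subspace defined by these conditions:
\begin{enumerate}
\item[(i)] all cells of group $(i,j)$ have the same sum $a_{ij}$;
\item[(ii)] the sum $\theta=\sum_ja_{ij}$ does not depend on $i$;
\item[(iii)] in each group, the check coordinates are $G$ times the cell coordinates;
\item[(iv)] $x_0=\Gamma\theta$, where $\Gamma>0$ will be chosen later.
\end{enumerate}
By (iii), a nonzero group of a vector in $V$ has more than $b$ nonzero coordinates. Indeed, if $1\le w\le b$ of its cell coordinates are nonzero, then at most $w-1$ of its checks vanish.

Let $\Phi_0x$ list the entries of every cell minus the average of that cell, together with the numbers $a_{ij}-Q^{-1}\sum_{j'}a_{ij'}$. Outside $V$, we take $a_{ij}$ to be the sum of the first cell of the group.

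\textbf{Step 2:} Estimate $\theta$ from $\Phi_0x+g$ for $x\in V\cap\Sigma_s$. Let $y^{(m)}\in\R^{n_m}$ be the observations from the level-$m$ cells of a group. Call the group \emph{quiet} if
\[
\|y^{(m)}\|_2^2\le n_m+\tau_m\quad\text{for all }m\le m^*,\qquad\text{where }\tau_m=2^{m+2}\sqrt{n_m}.
\]
By Chebyshev's inequality, a zero group fails to be quiet with probability at most $\sum_m2n_m/\tau_m^2\le1/6$. At most $s/b=nQ/2$ groups are nonzero. By Hoeffding's inequality, the set $\mathcal Q$ of quiet groups therefore satisfies $|\mathcal Q|\ge nQ/4$ with probability at least $1-e^{-nQ/9}$.

Now consider a group with $w>b$ nonzero coordinates and cell sum $a\ne0$. Take the least $m$ with $n_m\ge4w$. Then $m\le m^*$ and $n_m\le256w$. At least $b_m/2$ of the level-$m$ cells contain at least $l_m/2$ zeros, and centering turns each such zero into $-a/l_m$. Hence the noiseless part of $y^{(m)}$ has squared norm
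\[
E\ge\frac{b_ma^2}{4l_m}=2^{-8m-3}ba^2.
\]
The statistic $\|y^{(m)}\|_2^2$ has mean $n_m+E$ and variance $2n_m+4E$. If $E\ge2\tau_m$, the group is thus quiet with probability at most $4(2n_m+4E)/E^2\le2\tau_m/E$. In every case that probability is at most $\sqrt{2\tau_m/E}$. It follows that
\[
|a|\,\PP\{\text{the group is quiet}\}\le10\cdot64^mb^{-1/4}\le Cwb^{-5/4}.
\]
Summing over the groups gives
\begin{equation}\label{bias}
\E\sum_{(i,j)\in\mathcal Q}|a_{ij}|\le Csb^{-5/4}=16CL\sqrt n.
\end{equation}

The remaining observations are $u_{ij}=a_{ij}-\theta/Q+g_{ij}$. Their noise is independent of $\mathcal Q$, so $\E|\sum_{\mathcal Q}g_{ij}|\le\sqrt{nQ}$. Set
\[
\hat\theta=-\frac{Q}{|\mathcal Q|}\sum_{(i,j)\in\mathcal Q}u_{ij},
\]
with $\hat\theta=0$ if $\mathcal Q$ is empty. When $|\mathcal Q|\ge nQ/4$,
\[
|\hat\theta-\theta|\le\frac4n\Big(\sum_{\mathcal Q}|a_{ij}|+\Big|\sum_{\mathcal Q}g_{ij}\Big|\Big).
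\]
By \eqref{bias} and Markov's inequality, $|\hat\theta-\theta|\le CL/\sqrt n$ with probability at least $0.95$.

On $V$, the coordinates other than $x_0$ are fixed linear functions of $(\theta,\Phi_0x)$. Substituting $\hat\theta$ and the observations estimates them to a Euclidean accuracy $B$ that depends on neither $x$ nor $\Gamma$. This holds, jointly with the bound on $\hat\theta$, with probability at least $0.9$. Choose $\Gamma\ge B\sqrt n$ and estimate $x_0$ by $\Gamma\hat\theta$. Every $x\in V\cap\Sigma_s$ is then estimated to accuracy $CL\Gamma/\sqrt n$ with probability at least $0.9$.

\textbf{Step 3:} Remove the constraints and normalize the columns. Let $P$ be the orthogonal projection onto $V^\perp$, and put $\Phi_1x=(\Phi_0x,\Lambda Px)$. Let $x\in\Sigma_{Lk}$ be arbitrary, and let $g'$ be the noise in the second block. A Borel least squares fit $x'\in\Sigma_{Lk}$ to that block satisfies $\|P(x-x')\|_2\le2\|g'\|_2/\Lambda$.

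On each coordinate subspace, the distance to the kernel of the restriction of $P$ is at most a constant times $\|P\cdot\|_2$. There are finitely many such subspaces, so
\[
x-x'=z+o,\qquad z\in V\cap\Sigma_s,\qquad\|o\|_2\le B'\|g'\|_2/\Lambda,
\]
where $B'$ depends on neither $x$ nor $\Lambda$. Given $g'$, the first block of observations minus $\Phi_0x'$ has a law within total variation $\|\Phi_0o\|_2$ of $\cN(\Phi_0z,\mathrm{Id})$. Apply Step 2 to it and add $x'$. For large $\Lambda$, this estimates every $x\in\Sigma_{Lk}$ to accuracy $CL\Gamma/\sqrt n$ with probability at least $0.8$.

Next, double the coordinates and define
\[
\Phi(x,\tilde x)=\big(\tfrac12\Phi_1(x+\tilde x),\ S(x-\tilde x)\big).
\]
Here $S$ is diagonal and is chosen so that all columns of $\Phi$ have the same large norm $T$. If $(x,\tilde x)$ is $Lk$-sparse, then so is $(x+\tilde x)/2$, which we estimate as above. The second block gives $x-\tilde x$ to any prescribed accuracy, with probability at least $0.95$, once $T$ is large. Therefore
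\begin{equation}\label{upper}
R(\Sigma_{Lk})\le CL\Gamma/\sqrt n=\sqrt2\,CL\Gamma k^{-1/6}.
\end{equation}

\textbf{Step 4:} Exhibit a subgaussian signal. Define a random $Z\in V$ with $\theta=1$ as follows, making all choices independently. For each $i$, pick one group $(i,j)$ uniformly. In each of its cells, put a single $1$ at a uniform position. Set all other cell coordinates to zero, and fill in the rest by (iii) and (iv). Then $Z$ has at most $3nb+1\le k/2$ nonzero coordinates. So $X=(Z,Z)$ lies in $\Sigma_k$, $\|X\|_2\ge\Gamma$, and $\Phi X=(\Phi_0Z,0,0)$.

If $\zeta$ is a uniformly chosen standard basis vector, Hoeffding's lemma gives $\E e^{\langle t,\zeta-\E\zeta\rangle}\le e^{\|t\|_2^2/4}$. Apply this first to the cells, given the chosen groups, and then to the choices of groups. It shows that $\Phi X$ is subgaussian.

By \eqref{tal}, for every admissible $q$ some value $x$ of $X$ has $q(\Phi x)\le C_T$. Hence $W(\Sigma_k)\ge\Gamma/C_T$. Also, the signal $X$ with zero noise gives the same data as the signal $0$ with noise $\Phi X$. Hence $\Rsg(\Sigma_k)\ge\Gamma/2$. Together with \eqref{upper}, these are the three required inequalities for $r=\Gamma/(2C_T)$. Replacing $\Phi$ by $\Phi/T$ gives unit columns and multiplies $R$, $\Rsg$ and $W$ by $T$, so we replace $r$ by $Tr$.

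Finally, let $q$ be admissible. Since $W(\Sigma_k)>r$, some $x^\natural\in\Sigma_k$ has $\|x^\natural\|_2>r$ and $q(\Phi x^\natural)\le1$. With probability at least $2/3$ we have $q(g)\le3$. In that case $0$ is feasible for \eqref{dant}, and so it is the unique solution.
\end{proof}

\begin{remark}
For sparse vectors, the upper and lower bounds differ by the factor $\log^{1/6}(eN/k)$. Theorem \ref{main} also covers the penalty $\|x\|_p^p$, with a factor at most $CM^{1/6}$, but we do not claim that $1/6$ is the best exponent for a fixed $p>0$. The designs in Theorem \ref{sharp} are badly conditioned, and the subgaussian noise used there has dependent coordinates.
\end{remark}

\end{document}
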